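# A SHORT PROOF AND A CORRECTION OF THE STOCHASTIC EXPANSION FOR ROBUST REGRESSION WITH INCREASING DIMENSION

Claude

*Autonomous unpublished manuscript*

Mammen (1989) stated a second-order expansion for M-estimates with a smooth bounded score function in linear models with i.i.d. errors. His condition is $\kappa n^{1/3}(\log n)^{2/3}\to0$, where $\kappa$ is the largest leverage. We show by an example that the printed formula is false in part of this range, because it contains a superfluous deterministic term. With this term removed, we give a short proof of the whole theorem under the weaker condition $\kappa\sqrt p\log n\to0$, where $p$ is the dimension. The same proof shows that the printed formula is valid exactly when the term tends to zero, for instance if $\kappa^{3/2}p\to0$.

*Key words and phrases.* M-estimators, linear model, dimension asymptotics, asymptotic bias, Efron–Stein inequality.

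## 1. Introduction.

In a regression with few parameters an M-estimate behaves like a sum of independent vectors. With many parameters the quadratic terms of the estimating equation also matter, and they can produce a bias larger than the standard deviation of a contrast. Huber (1973) studied such effects by formal expansions in which the dimension grows with the sample size.

The model is

$$Y_i=X_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with nonrandom vectors $X_i$ spanning $\mathbb R^p$, and the estimate $\hat\beta$ solves

$$\sum_i X_i\,\psi(Y_i-X_i'\hat\beta)=0.\tag{1.2}$$

We use the normalized quantities

$$x_i=\Big(\sum_l X_lX_l'\Big)^{-1/2}X_i,\qquad \hat\theta=\Big(\sum_l X_lX_l'\Big)^{1/2}(\hat\beta-\beta),\qquad \kappa=\max_i\|x_i\|^2 .$$

Portnoy (1985) obtained normal approximations for contrasts when $(p\log n)^{3/2}/n\to0$, under further conditions on the design. The main result of Mammen (1989), his Theorem 1, is an expansion of the whole vector $\hat\theta$ for smooth bounded $\psi$. Its only condition on the design is

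$$\kappa n^{1/3}(\log n)^{2/3}\to0.\tag{1.3}$$

His argument bounds Laplace transforms of quadratic forms, reduces a cubic form to a quadratic one, and estimates a form of order six. Several long moment calculations are omitted there. We know of no other proof in this generality. Lin, Su, Mou, Ding and Wainwright (2024) reach a comparable growth of $p$ for scalar functionals of Z-estimators with i.i.d. data. Lei, Bickel and El Karoui (2018) and Louart (2026) allow $p$ to be proportional to $n$, with a strongly convex loss and additional assumptions on the design.

The purpose of this article is a short and complete proof. We do not expand the second-order term into monomials. We compute how it changes when one error is resampled, and the Efron–Stein inequality then controls its quadratic and cubic parts together. The only other results quoted are the fixed point theorems of Banach and Brouwer.

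The proof also shows that Mammen's theorem needs a correction. **As printed, the theorem is false for some designs satisfying (1.3)** (Theorem 2). It becomes true on the whole range (1.3) once an explicit deterministic vector $r$ is subtracted from his approximation, both in the expansion and in the equation for the bias. The printed version holds if and only if $\|r\|\to0$ (Theorem 1). His results on scale estimation and on the bootstrap are not treated here.

Several ideas are borrowed. Expanding around a bias found by Brouwer's theorem, and checking that an explicit vector nearly solves (1.2), is Mammen's plan. For the passage from an approximate to an exact root by contraction see Kuchibhotla (2018). El Karoui (2013) used the Efron–Stein inequality in high-dimensional robust regression. The two general moment inequalities that we need are known; they are credited and proved in Section 3.

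## 2. Results.

We make the following assumption.

(2.1) In (1.1) the $\varepsilon_i$ are i.i.d. with a fixed distribution $F$, while $p$ and the $X_i$ may vary with $n$. The function $\psi$ and its first three derivatives are bounded, $E\psi(\varepsilon_1)=0$ and $d:=E\psi'(\varepsilon_1)>0$. As $n\to\infty$,
$$\rho:=\kappa\sqrt p\,\log n\to0 .$$

Since $p=\sum_i\|x_i\|^2\le\kappa n$, we have $\rho\le(\kappa n^{1/3}(\log n)^{2/3})^{3/2}$. So Mammen's assumptions imply (2.1).

Call a sequence of nonrandom vectors $a\in\mathbb R^p$ *admissible* if $\|a\|=O(\sqrt{\kappa p})$. Write $\psi_i,\psi_i',\psi_i''$ for the values of $\psi,\psi',\psi''$ at $\varepsilon_i-x_i'a$, and put

$$\hat\theta_0=\sum_i x_i\psi_i,\qquad A=\sum_i x_ix_i'E\psi_i',\qquad B=\sum_i x_ix_i'(\psi_i'-E\psi_i').\tag{2.2}$$

Mammen's approximation is

$$\hat\theta_1=a+A^{-1}\hat\theta_0-A^{-1}BA^{-1}\hat\theta_0+\tfrac12A^{-1}\sum_i x_i\,(x_i'A^{-1}\hat\theta_0)^2\,\psi_i''.\tag{2.3}$$

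The correction is the nonrandom vector

$$r=\tfrac12A^{-1}\sum_i x_i\,(x_i'A^{-1}E\hat\theta_0)^2\,E\psi_i''.\tag{2.4}$$

All these quantities depend on $a$. The bias is determined by requiring the approximation to have mean $a$. In the printed version this is the equation

$$E\hat\theta_1=a,\tag{2.5}$$

and in the corrected version it is

$$E(\hat\theta_1-r)=a.\tag{2.6}$$

Finally, let

$$\gamma=\frac{E\psi''(\varepsilon_1)\,E\psi^2(\varepsilon_1)}{2d^3}-\frac{E[\psi(\varepsilon_1)\psi'(\varepsilon_1)]}{d^2}.$$

**THEOREM 1.** *Assume* (2.1).

(i) *Fix a sufficiently small $\delta>0$. With probability tending to* 1, *equation* (1.2) *has exactly one solution $\hat\beta$ in $\{b:\max_i|X_i'(b-\beta)|\le\delta\}$ and, if $\psi$ is monotone, no other solution in $\mathbb R^p$.*

(ii) *For large $n$, each of* (2.5) *and* (2.6) *has a solution with $\|a\|\le(|\gamma|+1)\sqrt{\kappa p}$. Every admissible solution of either equation satisfies*

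$$a=\gamma\sum_i x_i\|x_i\|^2+o(\sqrt{\kappa p}).\tag{2.7}$$

(iii) *For every admissible solution of* (2.6),

$$\|\hat\theta-(\hat\theta_1-r)\|=O_P(\rho)=o_P(1).\tag{2.8}$$

(iv) *For every admissible solution of* (2.5),

$$\|\hat\theta-\hat\theta_1\|=(1+o_P(1))\|r\|+O_P(\rho),\qquad \|r\|=O(\sqrt\kappa\,\|a\|^2).\tag{2.9}$$

*In particular, $\|\hat\theta-\hat\theta_1\|=o_P(1)$ if and only if $\|r\|\to0$.*

Mammen's theorem consists of the uniqueness statements in (i), the existence of an admissible solution of (2.5), and the claim $\|\hat\theta-\hat\theta_1\|=o_P(1)$. Uniqueness for monotone $\psi$ has to be understood in probability, since a $\psi$ with flat pieces can give a continuum of roots for exceptional samples. For strictly increasing $\psi$ it holds for every sample, by strict convexity.

By (iv), the printed theorem is true if $\kappa^{3/2}p\to0$, and hence for every design with $\kappa n^{2/5}\to0$. It is also true on the whole range (1.3) if $\|a\|=o(\kappa^{-1/4})$. This includes the case of odd $\psi$ and symmetric $F$, where $a=0$ solves (2.5). In general, however, the correction is needed.

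**THEOREM 2.** *Let $\psi=\tanh$, and let $F$ satisfy $E\tanh\varepsilon_1=0\ne E\tanh^3\varepsilon_1$. There are designs with $\kappa\sim p/n\asymp n^{-4/11}$, so that* (1.3) *holds, and a constant $c_0>0$ such that for every admissible solution of* (2.5),

$$P\big(\|\hat\theta-\hat\theta_1\|\ge c_0n^{1/11}\big)\to1 .$$

For example, $\tanh\varepsilon_1$ may take the values $1/2$ and $-1/4$ with probabilities $1/3$ and $2/3$.

The failure has a simple cause. Since $\hat\theta_0$ is evaluated at $a$, it already accounts for the curvature of $\psi$ over the shift by $a$. But $A^{-1}\hat\theta_0$ has mean close to $-a$, so the last term of (2.3) counts this curvature a second time. The gap in Mammen's proof is in his display (3.34). That display uses a bound on $\max_i|x_i'A^{-1}\hat\theta_0|$ which his (3.13) provides only after centering.

## 3. Proofs.

**PROOF OF THEOREM 1.** Put $h_i=\|x_i\|^2$, $s=\sqrt{\kappa p}$ and $\eta=\sqrt{\kappa\log n}$. Then $\rho=\eta^2\sqrt p$, $\eta\to0$ and $\sqrt\kappa\,s\le\eta s\le\rho$. Fix $C$, and let $a$ be any nonrandom vector with $\|a\|\le Cs$. All estimates hold for large $n$, uniformly in such $a$. The letter $c$ denotes constants depending only on $\psi$, $F$ and $C$.

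Let $|t|_q$ be the $\ell^q$ norm of $(x_1't,\dots,x_n't)$. Matrices carry the operator norm. Since $\sum_i x_ix_i'=I$,

$$|t|_2=\|t\|,\quad |t|_\infty\le\sqrt\kappa\|t\|,\quad \Big\|\sum_i x_iy_i\Big\|^2\le\sum_i y_i^2,\quad \Big\|\sum_i x_ix_i'y_i\Big\|\le\max_i|y_i|.\tag{3.1}$$

In particular $|a|_\infty\le C\rho\to0$, and so $\|A-dI\|\to0$. For $K_{ij}=x_i'A^{-1}x_j$ this gives

$$K_{ii}=h_i(d^{-1}+o(1)),\qquad \sum_jK_{ij}^2=\|A^{-1}x_i\|^2=h_i(d^{-2}+o(1)).\tag{3.2}$$

Define

$$Q(t)=\tfrac12\sum_i x_i(x_i't)^2\psi_i'',\qquad N(t)=Q(t)-Bt .$$

Split the first- and second-order terms into their means $\mu,\lambda$ and their centered parts $z,v$:

$$A^{-1}\hat\theta_0=\mu+z,\qquad A^{-1}N(z)=\lambda+v .$$

Thus $x_i'z=\sum_jK_{ij}(\psi_j-E\psi_j)$. From $E\psi_i=-d\,x_i'a+O((x_i'a)^2)$ and (3.1) we get

$$\mu=-a+o(\|a\|).\tag{3.3}$$

We will twice use the identity

$$N(z+t)=N(z)+Mt+Q(t),\qquad M=\sum_i x_ix_i'(x_i'z)\psi_i''-B.\tag{3.4}$$

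By (3.1), $\|M\|\le cU$, where $U=|z|_\infty+\|B\|+\kappa$.

**1. STEP: TWO MOMENT BOUNDS.**

**LEMMA 1.** $EU^8\le c\eta^8$.

This is a case of the noncommutative Khintchine inequality of Lust-Piquard (1986). We include the short argument found in Tropp (2018, Section 7).

**PROOF.** Both $B$ and $\operatorname{diag}(x_1'z,\dots,x_n'z)$ have the form $\sum_j\xi_jD_j$, with independent centered $\xi_j\in[-1,1]$ and nonrandom symmetric $D_j$ of order at most $n$. In the first case $D_j=c\,x_jx_j'$, and in the second $D_j=c\operatorname{diag}(K_{1j},\dots,K_{nj})$. In both cases $\|\sum_jD_j^2\|\le c\kappa$.

Let $g_1,\dots,g_n$ be independent standard normal variables. For convex $\phi$,

$$E\phi(\xi_j)\le\tfrac12(\phi(1)+\phi(-1))\le E\phi(\sqrt{\pi/2}\,g_j),$$

where the second inequality is Jensen's, given the sign of $g_j$. Replacing the $\xi_j$ one at a time, we see that it suffices to bound $E\|S\|^8$ for $S=\sum_jg_jD_j$. Gaussian integration by parts gives

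$$\begin{aligned}E\operatorname{tr}S^{2l}&=\sum_j\sum_{k=0}^{2l-2}E\operatorname{tr}(D_jS^kD_jS^{2l-2-k})\\&\le(2l-1)\sum_jE\operatorname{tr}(D_j^2S^{2l-2})\le cl\kappa\,E\operatorname{tr}S^{2l-2}.\end{aligned}$$

For the first inequality, write the trace in an eigenbasis of $S$ and use $y^ku^{q-k}+y^{q-k}u^k\le y^q+u^q$ for the even number $q=2l-2$. By induction $E\|S\|^{2l}\le n(cl\kappa)^l$. Now take $l=\lceil\log n\rceil\ge4$. □

The next lemma is the main point of the proof.

**LEMMA 2.** *For every nonrandom $w\in\mathbb R^p$, $\;E(w'v)^4\le c\eta^4\|w\|^4$.*

**PROOF.** Let $Z$ be a bounded function of $\varepsilon_1,\dots,\varepsilon_n$. Let $Z_j$ be its value after $\varepsilon_j$ is replaced by an independent copy, and put $V=\sum_j(Z_j-Z)^2$. The inequality of Efron and Stein (1981), in the form of Steele (1986), states that $\operatorname{Var}Z\le\frac12EV$. Applied to $Z^2$, together with the exchangeability of $Z$ and $Z_j$, it gives

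$$\operatorname{Var}(Z^2)\le\sum_jE[(Z^2+Z_j^2)(Z_j-Z)^2]=2E[Z^2V].$$

If $EZ=0$, then $EZ^4\le2E[Z^2V]+\frac12EZ^2\,EV\le\frac52(EZ^4\,EV^2)^{1/2}$, and therefore

$$EZ^4\le7EV^2.\tag{3.5}$$

[For general moments see Boucheron, Bousquet, Lugosi and Massart (2005).]

Since $\|A^{-1}\|\le c$, it suffices to treat $Z=w'(N(z)-EN(z))$ with $\|w\|=1$. Resampling $\varepsilon_j$ moves $z$ by a vector $t_j$, which is a bounded multiple of $A^{-1}x_j$. It also changes $\psi_j',\psi_j''$ to $\tilde\psi_j',\tilde\psi_j''$. By (3.4),

$$Z_j-Z=w'Mt_j+w'Q(t_j)+(w'x_j)R_j,$$

where

$$R_j=\tfrac12(\tilde\psi_j''-\psi_j'')y_j^2-(\tilde\psi_j'-\psi_j')y_j,\qquad y_j=x_j'(z+t_j),\qquad |y_j|\le cU.$$

We sum the squares of the three terms, using (3.1), (3.2) and, in the second line, the Cauchy–Schwarz inequality:

$$\begin{aligned}
\sum_j(w'Mt_j)^2&\le c\|A^{-1}Mw\|^2\le cU^2,\\
\sum_j(w'Q(t_j))^2&\le c\sum_j\Big(\sum_iK_{ij}^2\Big)\Big(\sum_i(w'x_i)^2K_{ij}^2\Big)\le c\kappa^2,\\
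\sum_j(w'x_j)^2R_j^2&\le c(U^2+U^4).
\end{aligned}$$

Hence $V\le c(U^2+U^4)$. Lemma 1 and (3.5) complete the proof. □

**2. STEP: AN APPROXIMATE ROOT.** Equation (1.2) reads $G(\hat\theta)=0$, where $G(\theta)=\sum_ix_i\psi(\varepsilon_i-x_i'\theta)$. Put

$$\tau=a+z+v,\qquad m=\mu+\lambda .$$

**LEMMA 3.** $|\tau|_\infty=o_P(1)$ *and* $\|G(\tau)-Am\|=O_P(\rho)$.

**PROOF.** By independence $E\|z\|^2\le cp$. Lemma 2, applied to the coordinate vectors and to the $x_i$, gives

$$E\|v\|^2\le c\eta^2p,\qquad E|v|_4^4\le c\eta^4\sum_ih_i^2\le c\rho^2 .$$

So $|\tau|_\infty\le|a|_\infty+U+|v|_4=o_P(1)$, and

$$U^2\|z\|+U\|v\|+|v|_4^2=O_P(\rho).\tag{3.6}$$

Taylor's formula, first in $u$ and then in $y$, yields

$$\big|\psi(e-y-u)-\psi(e)+(y+u)\psi'(e)-\tfrac12y^2\psi''(e)\big|\le c(|y|^3+|yu|+u^2).$$

Take $e=\varepsilon_i-x_i'a$, $y=x_i'z$ and $u=x_i'v$. By (3.1) and (3.6),

$$G(\tau)=\hat\theta_0-(A+B)(z+v)+Q(z)+O_P(\rho).$$

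Since $\hat\theta_0=A(\mu+z)$ and $Q(z)-Bz=A(\lambda+v)$, the explicit part equals $Am-Bv$. Finally, $\|Bv\|\le U\|v\|=O_P(\rho)$. □

**3. STEP: THE BIAS.**

**LEMMA 4.** *We have $\|r\|\le c\sqrt\kappa\|a\|^2=o(s)$, and*

$$E\|\hat\theta_1-r-\tau-m\|\le c\eta s,\tag{3.7}$$

$$\lambda=\gamma\sum_ix_ih_i+o(s).\tag{3.8}$$

**PROOF.** By definition $r=A^{-1}EQ(\mu)$. So $\|r\|\le c|\mu|_4^2\le c\sqrt\kappa\|a\|^2$ by (3.1) and (3.3).

Next, $\hat\theta_1=a+\mu+z+A^{-1}N(z+\mu)$. Hence (3.4) gives

$$\hat\theta_1-r-\tau-m=A^{-1}\big(M\mu+Q(\mu)-EQ(\mu)\big).$$

Here $E\|M\mu\|\le c\eta s$ by Lemma 1. By independence,

$$E\|Q(\mu)-EQ(\mu)\|^2\le c\kappa|\mu|_4^4\le c(\sqrt\kappa\,s)^4\le c(\eta s)^2 .$$

This proves (3.7).

For (3.8), note that $x_i'z$ is the sum of $K_{ii}(\psi_i-E\psi_i)$ and a centered variable independent of $\varepsilon_i$. Therefore

$$A\lambda=\sum_ix_i\Big(\tfrac12E\psi_i''\sum_jK_{ij}^2\operatorname{Var}\psi_j+O(K_{ii}^2)-K_{ii}\operatorname{Cov}(\psi_i,\psi_i')\Big).$$

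By (3.2) and $|a|_\infty\to0$, the bracket equals $h_i(d\gamma+o(1))$ uniformly in $i$. Now use (3.1) and $\sum_ih_i^2\le s^2$. □

Since $E\tau=a$, (3.7) implies

$$E\hat\theta_1-r-a=m+O(\eta s).\tag{3.9}$$

By (3.3), (3.9) and Lemma 4, both maps $a\mapsto E\hat\theta_1$ and $a\mapsto E\hat\theta_1-r$ equal $\gamma\sum_ix_ih_i+o(s)$, uniformly on the ball $\|a\|\le Cs$. This gives (2.7). Both maps are continuous by bounded convergence, and $\|\sum_ix_ih_i\|\le s$. For $C=|\gamma|+1$ and large $n$ they therefore send the ball into itself. A continuous map of a closed Euclidean ball into itself has a fixed point (Brouwer). This proves (ii).

**4. STEP: THE EXACT ROOT.** The roots of $G$ are the fixed points of $T(\theta)=\theta+G(\theta)/d$. Let $B_0$ be the matrix $B$ for $a=0$, and let $L=\sup|\psi''|$. By (3.1), the derivative of $T$ satisfies

$$\|DT(\theta)\|\le(\|B_0\|+L|\theta|_\infty)/d.\tag{3.10}$$

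By Lemma 1, $\|B_0\|=o_P(1)$. Fix $\delta>0$ with $4L\delta\le d$. With probability tending to 1, $T$ has Lipschitz constant at most $1/2$ on the convex set $\Theta=\{\theta:|\theta|_\infty\le\delta\}$. It then has at most one fixed point in $\Theta$.

Let $\mathcal B$ be the closed ball with center $\tau$ and radius $R=2\|G(\tau)\|/d$. By Lemma 3, $R=O_P(\rho+\|m\|)$. By (3.3) and (3.8), $\|m\|=O(s)$. Hence

$$\sup_{\theta\in\mathcal B}|\theta|_\infty\le|\tau|_\infty+\sqrt\kappa R=o_P(1).\tag{3.11}$$

With probability tending to 1, $\mathcal B$ thus lies in the interior of $\Theta$, and for $\theta\in\mathcal B$

$$\|T(\theta)-\tau\|\le\|T(\theta)-T(\tau)\|+\|T(\tau)-\tau\|\le R .$$

A contraction of a closed ball into itself has a fixed point (Banach), which gives a root $\hat\theta\in\mathcal B$.

If $\psi$ is monotone, it is nondecreasing because $d>0$. Then $-G$ is the gradient of a convex function, so its zeros form a convex set. Since $\hat\theta$ is an isolated zero, it is the only one. This proves (i).

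By (3.10) and (3.11), the Lipschitz constant of $T$ on $\mathcal B$ is in fact $o_P(1)$. So $\|\hat\theta-T(\tau)\|=o_P(1)R$. Lemma 3 and $\|A-dI\|\to0$ give $T(\tau)=\tau+m+o(\|m\|)+O_P(\rho)$. Combining these two facts with (3.7) and (3.9), we obtain for every admissible $a$

$$\|\hat\theta-(\hat\theta_1-r)\|=O_P(\rho)+o_P(1)\,\|E\hat\theta_1-r-a\| .$$

The last norm is $0$ under (2.6) and $\|r\|$ under (2.5). This proves (iii) and (iv). □

**PROOF OF THEOREM 2.** Put $W=\tanh\varepsilon_1$. From $\psi'=1-\psi^2$ and $EW=0$ we get

$$d=1-EW^2>0,\qquad E\psi''(\varepsilon_1)=2EW^3\ne0,\qquad E[\psi(\varepsilon_1)\psi'(\varepsilon_1)]=-EW^3 .$$

Hence $\gamma=EW^3/d^3\ne0$.

Let $k$ be the largest integer with $k^4(2k^7+1)\le n$. Put $l=k^4$, $q=k^7$ and $p=q+1$, and let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^p$. The design consists of $l$ copies of each of the $2q+1$ vectors

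$$\frac{e_0}{\sqrt{2l}},\qquad \frac{e_0}{\sqrt{4lq}}\pm\frac{e_j}{\sqrt{2l}},\quad j=1,\dots,q,$$

and any remaining $X_i$ are zero. Then $\sum_iX_iX_i'=I$, so $x_i=X_i$. Moreover,

$$n\sim2k^{11},\qquad \kappa\sim\frac1{2l}\sim\frac pn,\qquad s^2\sim\frac q{2l}.$$

Thus $\kappa\asymp n^{-4/11}$, and (1.3) and (2.1) hold.

For large $n$,

$$\sum_i(e_0'x_i)h_i\ge\frac{2lq}{\sqrt{4lq}}\cdot\frac1{2l}=\frac12\sqrt{q/l}\ge\frac s2 .$$

By (2.7) and (3.3), every admissible solution of (2.5) therefore has $|e_0'\mu|\ge|\gamma|s/3$ for large $n$. Now consider

$$e_0'Ar=\tfrac12\sum_i(e_0'x_i)(x_i'\mu)^2E\psi_i'' .$$

Here $e_0'x_i\ge0$ for all $i$, and $E\psi_i''\to E\psi''(\varepsilon_1)\neq0$ uniformly in $i$. So there is no cancellation in the sum. Keeping only the $l$ copies of $e_0/\sqrt{2l}$, we find

$$|e_0'Ar|\ge\tfrac14|E\psi''(\varepsilon_1)|\;l\,(2l)^{-3/2}\,\frac{\gamma^2s^2}{9}\asymp\frac q{l^{3/2}}=k .$$

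Since $\|A\|\to d$, the norm $\|r\|$ is at least a fixed positive multiple of $n^{1/11}$. The root of (1.2) is unique because $\tanh$ is strictly increasing, and the claim follows from (2.9). □

The same construction with $k^6$ in place of $k^7$ has $\kappa\asymp n^{-2/5}$ and $\|r\|$ bounded away from zero. So the exponent in the sufficient condition $\kappa n^{2/5}\to0$ for the printed formula cannot be lowered.

## REFERENCES

BOUCHERON, S., BOUSQUET, O., LUGOSI, G. and MASSART, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

EL KAROUI, N. (2013). Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: Rigorous results. arXiv:1311.2445.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

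KUCHIBHOTLA, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

LEI, L., BICKEL, P. J. and EL KAROUI, N. (2018). Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probab. Theory Related Fields* **172** 983–1079.

LIN, L., SU, F., MOU, W., DING, P. and WAINWRIGHT, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

LOUART, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

LUST-PIQUARD, F. (1986). Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris Sér. I Math.* **303** 289–292.

MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

PORTNOY, S. (1985). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. II. Normal approximation. *Ann. Statist.* **13** 1403–1417. Correction (1991) **19** 2282.

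STEELE, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14** 753–758.

TROPP, J. A. (2018). Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.* **44** 700–736.
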